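# The Price of a Conditional

Claude

*Autonomous unpublished manuscript*

### Tree height versus reward queries in high-dimensional programming by rewards

**Abstract.** Programming by rewards (PBR) synthesizes a decision function, with $p$ features and $m$ outputs, from queries to a black-box reward. Natarajan et al. proved average regret $O(m/T^{1/4})$ for linear decision functions and concave Lipschitz rewards, and left open a corresponding bound for decision trees. We show that a learner which must return a tree of the target height admits no such bound, even if the target has a single conditional.

We also determine what extra height is worth. The learner may use trees of height $H$. It competes with trees of height $h\le H$ that have $d$ parameters and norm-bounded affine leaves. The reward depends on the features, and is concave and Lipschitz in the decision. If $T\ge d^9$ and $m,p\gtrsim (H/h)\log T$, the minimax error after $T$ queries is
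$$\Theta\!\left(\frac{h}{\sqrt{H\log T}}\right).$$
For smooth rewards the same holds with $H+\log T$ in place of $\log T$, in both the rate and the condition on $m,p$. The lower bound allows exact values, gradients and unlimited computation. The upper bound is attained online with one noisy reward per input and a known feature distribution, by an algorithm that is not computationally efficient.

## 1 Introduction

A developer suspects that a group of thresholds in a service should take one set of values on some inputs and another set on the rest. They would like a tool to find the test and the two sets of values by running the service and observing a reward. They also want to read the result and check it into the code base, so it should be a small program. How many runs does the tool need, and how many can it save by returning a larger program?

This is the setting of *programming by rewards*, introduced by Natarajan et al. [16]. Their language IMP consists of loop-free programs with affine tests and affine assignments, and is equivalent to decision trees with affine leaves. For rewards that are concave and Lipschitz in the decision, prior work treats three cases.

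1. For **constant** decision functions, the problem is bandit convex optimization. Polynomially many queries suffice [1, 9].
2. For **linear** decision functions, one can perturb the $m$ decisions and apply the chain rule. This gives average regret $O(m/T^{1/4})$ [16, Theorem 3]. Sharp bounds for $m=1$ appear in [20].
3. For **trees**, the same idea applied to differentiable relaxations works well in experiments [12, 16]. Natarajan et al. expect the number of queries to be governed by $m$ here too, and list a regret bound as an open problem.

We solve this problem in high dimension. Fitting trees is known to be computationally hard, but the obstacle we find concerns information. An average of good programs is a good program, and the averages can be easy to locate while the programs themselves stay hidden. An average of trees, however, is a taller tree. The learner must therefore pay in queries or in height.

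The paper makes the following contributions, all for bounded features and competing trees with norm-bounded leaves.

1. **A lower bound (Theorem 2).** For one conditional and $m,p=\Theta(\log T)$, every learner that returns one conditional has error $\Omega(1/\sqrt{\log T})$, even for smooth rewards. This rules out every guarantee of the form $\mathrm{poly}(d)\,T^{-c}$. The theorem covers general heights $h\le H$.
2. **A matching algorithm (Theorems 4 and 5).** It stacks several sampled trees and denoises their averaged leaves. In the range given in Corollary 1, the number $Q$ of queries needed for error $\epsilon$ satisfies
$$H\cdot\log Q=\Theta(h^2/\epsilon^2).$$
3. **A lower bound for Boolean features (Theorem 3).** With uniform features on the hypercube and $m=\binom p2$, coming within a small multiple of $1/p$ of the best single conditional requires $H\log T=\Omega(\sqrt p)$ for every query budget $T\ge p$.

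**Paper Organization.** Section 2 sets up the problem and states the main theorem. Section 3 gives the lower bounds and Section 4 the algorithm. Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Decision functions and rewards

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices, and $y_+=\max\{y,0\}$. Features $x\in\mathbb R^p$ satisfy $\|x\|\le1$. We write $\tilde x=(x,1)$, so $\|\tilde x\|\le\sqrt2$.

**Definition 1 (Decision trees).** A decision tree has a test $\langle w,x\rangle+w_0>0$ at each internal node and a matrix $\Theta\in\mathbb R^{m\times(p+1)}$ at each leaf. On input $x$ it returns $\Theta\tilde x$ for the leaf that $x$ reaches. The class $\mathcal T_h$ consists of the trees of height at most $h$ whose leaves satisfy $\|\Theta\|\le1$. Such a tree has at most $d:=2^h(m+1)(p+1)$ parameters.

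A function *has at most $K$ pieces* if there are $K$ affine maps such that, at every $x$, it agrees with one of them. A tree of height $H$ has at most $2^H$ pieces, and so does an IMP program with $H$ conditionals.

**Definition 2 (Rewards).** A *Lipschitz reward* is a function $r(x,a)$ such that, for every $x$, the map $r(x,\cdot)$ is concave and 1-Lipschitz on $\mathbb R^m$ and $|r(x,0)|\le1$. It is a *smooth reward* if $r(x,\cdot)$ also has a 1-Lipschitz gradient.

**Remark 1.** The notation of [16] omits the argument $x$, although the rewards in its experiments depend on the input. Without this dependence, Jensen's inequality shows that constant programs are as good as any others.

### 2.2 PBR with a height budget

The learner knows a finitely supported distribution $\mathcal D$ of features, such as the uniform distribution on a benchmark. The value of a program $f$ is $V(f)=\mathbb E_{x\sim\mathcal D}\,r(x,f(x))$. Fix integers $1\le h\le H$ and $T\ge2$. The learner may be randomized, and its trees are subject to no norm constraint.

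**Definition 3 (Offline PBR).** The learner makes $T$ adaptive queries $(x,a)$. Each returns the exact value and all supergradients of $r(x,\cdot)$ at $a$. The learner then outputs a tree $g$ of height at most $H$. Its *error* is $\sup_{f\in\mathcal T_h}V(f)-\mathbb E\,V(g)$.

**Definition 4 (Online PBR).** In round $t$ the learner commits to a tree $g_t$ of height at most $H$. It then sees a fresh $x_t\sim\mathcal D$ and the number $r(x_t,g_t(x_t))$ plus noise. The noise has conditional mean zero and conditional variance at most one. The *regret* is
$$R_T=\sup_{f\in\mathcal T_h}V(f)-\frac1T\sum_{t=1}^T\mathbb E\,V(g_t).$$

An offline learner can simulate an online one and output $g_t$ for a uniformly random $t$. Hence the minimax error is at most the minimax regret.

To treat both reward classes together, put $\kappa=0$ for Lipschitz rewards and $\kappa=1$ for smooth rewards, and define
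$$\Lambda=\ln T+\kappa H .$$

**Theorem 1.** *Suppose that $T\ge d^9$ and $\min\{m,p\}\ge4096\,H\Lambda/h$. For either reward class, the minimax offline error and the minimax online regret are both within universal constant factors of*
$$\frac{h}{\sqrt{H\Lambda}}.$$

For $H=h$ the rate is $\sqrt{h/\log T}$. It persists from polynomially many queries up to a number of queries that is exponential in $\min\{m,p\}$.

**Corollary 1 (Sample complexity).** *Let $Q$ be the least number of offline queries that guarantees error at most $\epsilon\in(0,1]$ for Lipschitz rewards. There is a universal constant $C$ such that*
$$Q\le(d/\epsilon)^{C}\exp\!\big(Ch^2/(H\epsilon^2)\big).$$
*If $\min\{m,p\}\ge h/\epsilon^2$ and $h^2/(H\epsilon^2)\ge C\ln d$, then $\ln Q=\Theta\big(h^2/(H\epsilon^2)\big)$.*

## 3 Lower Bounds

### 3.1 Intuition behind the construction

Each input determines a random unit vector $z\in\mathbb R^k$. A decision $a$ earns $\langle z,a\rangle$ and pays a penalty for leaving a convex body. The body is a ball of radius $\rho$ with $2^h$ hidden spikes of length one.

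A program that knows the spikes uses $h$ tests to pick one that is correlated with $z$, and earns about $\sqrt{h/k}$. A program confined to the ball, with $2^H$ constant leaves, earns about $\rho\sqrt{H/k}$. We take $\rho$ to be a small multiple of $\sqrt{h/H}$, so the learner has to find a spike. This takes about $\exp(\rho^2k/2)$ queries.

Affine leaves need more care, because the decision $a=\rho z$ is excellent and may be a linear function of the features. Sections 3.3 and 3.4 prevent this in two different ways.

### 3.2 Hiding the leaves

Fix $\rho\in(0,1]$ and a map $z$ from features to unit vectors of $\mathbb R^m$. For a finite set $S$ of unit vectors, let $K_S$ be the convex hull of $S$ and the ball of radius $\rho$ about the origin. Define
$$r_S(x,a)=\frac13\Big(\langle z(x),a\rangle-\psi\big(\operatorname{dist}(a,K_S)\big)\Big),\qquad \psi(y)=\max_{0\le\theta\le2}\Big(\theta y-\frac{\kappa\theta^2}4\Big).\tag{1}$$
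For $\kappa=0$ the penalty is $\psi(y)=2y$, and for $\kappa=1$ it is a Huber function. The reward $r_\emptyset$ has no spikes.

**Lemma 1.** *Each $r_S$ is a Lipschitz reward, and is smooth if $\kappa=1$. Suppose that $S$ is random and that, for every unit vector $e$,*
$$\Pr\big[\max_{v\in S}\langle e,v\rangle\ge\rho\big]\le\pi .$$
*Let $g_S$ be the output of a $T$-query offline learner run on $r_S$. Then*
$$\mathbb E\,r_S(x,g_S(x))\le\mathbb E\,r_\emptyset(x,g_\emptyset(x))_++(T+1)\pi .$$

### 3.3 The lower bound for trees

We multiply the features by a random scale. Homogeneous tests ignore the scale, whereas the linear part of a leaf can be useful at only one scale.

Let $k\le\min\{m,p\}$, and pad vectors of $\mathbb R^k$ with zeros when needed. Given $\gamma>0$, let $\mathcal D_\gamma$ be the law of
$$x=(1+6/\gamma)^{-J}\,\xi/\sqrt k,$$
where $\xi\in\{\pm1\}^k$ and $J\in\{0,\dots,\lceil2^H/\gamma\rceil-1\}$ are independent and uniform. Put $z(x)=(\operatorname{sign}x_i)_{i\le k}/\sqrt k$, with $\operatorname{sign}0=1$.

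**Lemma 2.** *If $g$ has at most $2^H$ pieces, then*
$$\mathbb E_{x\sim\mathcal D_\gamma}\,r_\emptyset(x,g(x))_+\le\frac{2\rho}3\sqrt{\frac Hk}+\frac{\kappa H}{3k}+2\gamma .$$

**Theorem 2.** *Suppose that $T\ge\max\{2^h,H\}$ and $\min\{m,p\}\ge4096\,H\Lambda/h$. There is a distribution $\mathcal D$ on which every $T$-query offline learner has, for some reward in the class, error at least*
$$\frac{h}{1536\sqrt{H\Lambda}}.$$
*This holds even if the learner may output any function with at most $2^H$ pieces. The competing program is a sequence of $h$ conditionals that assign constants.*

For example, take Lipschitz rewards, $h=1$ and $m=p$, and allow polynomially many queries. Unless the learner uses $2^{\Omega(m/\log m)}$ leaves, it falls $1/(24\sqrt m)$ short of a program with two leaves.

The queries in Theorem 2 are arbitrary. The theorem therefore also covers methods that train a soft network and convert it to a tree at the end, such as Algorithm 4 of [16] extended to $m$ outputs.

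### 3.4 Boolean features

The features of $\mathcal D_\gamma$ span a very wide range of magnitudes. We use this to obtain the sharp rate against unbounded affine leaves. A superpolynomial lower bound holds without it, if $z(x)$ is taken to be quadratic in $x$.

**Theorem 3.** *Let $h=1$ and $m=\binom p2$, and let $\mathcal D$ be uniform on $\{\pm1/\sqrt p\}^p$. Suppose that $T\ge p$ and $H\ln T\le\sqrt p/40000$. Every $T$-query offline learner whose output has at most $2^H$ pieces has error at least $1/(216p)$ for some Lipschitz reward.*

## 4 Learning Algorithm

We first compete with a finite class $\mathcal C\subset\mathcal T_h$ of $N\ge2$ trees, each padded to have exactly $2^h$ leaves.

### 4.1 Intuition behind the algorithm

The learner keeps a distribution $\mu$ on $\mathcal C$. With no height budget it could play the mean of $\mu$, estimate the tangent plane of the reward there, and score every tree by that plane. With height $H$ it can average only $n=\lfloor H/h\rfloor$ sampled trees. Their average is about $n^{-1/2}$ away from the mean. This error is too large by a factor of $\sqrt{(\log T)/h}$.

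We reduce it by reweighting. The learner adds Gaussian noise to the averaged leaf, at signal-to-noise ratio $s$, and weights each tree by its posterior probability given the noisy leaf. The correct decision to play is then the *posterior* mean. One tree moves the average by only $O(1/n)$, so the weights have second moment $\exp(O(s/n^2))$. We can thus afford $s\approx n^2\log T$.

The posterior mean depends on $x$ through its prior, so a leaf cannot store it. We replace that prior by the law of a uniformly random leaf, which does not depend on $x$. The true prior is at most $2^H$ times this one. For a random $s$ of the above order, the substitution costs squared error $O(H/(n^2\log T))$, which gives the desired rate.

### 4.2 Stacking and denoising

The *stack* of $\tau_1,\dots,\tau_n$ runs these trees one after another, so it has height $nh\le H$. Its leaves are the tuples $\ell=(\ell_1,\dots,\ell_n)\in[2^h]^n$. Let $A_\ell$ be the average over $i$ of the matrix at leaf $\ell_i$ of $\tau_i$. Let $\nu$ be the law of $A_\ell$ when the $\tau_i$ are independent draws from $\mu$ and $\ell$ is independent and uniform.

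For a finitely supported distribution $P$ on matrices, define
$$Z_P(s,Y)=\sum_AP(A)\,e^{\langle A,Y\rangle-s\|A\|^2/2},\qquad M_P(s,Y)=\nabla_Y\ln Z_P(s,Y).$$
Let $A\sim P$, let $G$ be an independent standard Gaussian matrix, and put $Y=sA+\sqrt s\,G$. Bayes' rule gives $M_P(s,Y)=\mathbb E[A\mid Y]$.

The parameters are
$$\lambda=\frac{n^2\ln T}8,\qquad\delta=\frac{(m\ln N)^{1/4}}{T^{1/8}},\qquad\Gamma=\frac{90m\sqrt T}{\delta^2},\qquad\eta=\sqrt{\frac{2\ln N}{3T\Gamma}}.$$
If $\delta>1/2$, the learner always plays the zero program. Otherwise it runs Algorithm 1.

> **Algorithm 1: Learning trees within a height budget**
>
> Start with $\mu$ uniform on $\mathcal C$. In each round:
>
> 1. Draw independently $\tau_1,\dots,\tau_n\sim\mu$, a uniform $s\in(0,\lambda)$, a standard Gaussian matrix $G$, and a uniform unit vector $u\in\mathbb R^m$.
> 2. Put $Y_\ell=sA_\ell+\sqrt s\,G$. Play the stack in which leaf $\ell$ returns $M_\nu(s,Y_\ell)\tilde x+\delta u$.
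> 3. Observe $x$ and the noisy reward $y$. Let $Y=Y_\ell$ for the leaf reached by $x$, and put $b=M_\nu(s,Y)\tilde x$.
> 4. Holding $\mu,x,s$ fixed, let $\phi_\tau$ be the density of $Y$ given $\tau_1=\tau$, and let $\phi=\sum_\tau\mu(\tau)\phi_\tau$. For each $\tau\in\mathcal C$, compute
> $$\hat r(\tau)=\frac{\phi_\tau(Y)}{\phi(Y)}\;y\,\Big(1+\frac m\delta\langle u,\tau(x)-b\rangle\Big).$$
> 5. Let $c(\tau)$ be $\hat r(\tau)$ clipped to $[-1/\eta,1/\eta]$. Multiply $\mu(\tau)$ by $e^{\eta c(\tau)}$ and renormalize.

The *plain variant* uses $A_\ell$ in place of $M_\nu(s,Y_\ell)$ in Steps 2 and 3, and omits the ratio $\phi_\tau/\phi$ in Step 4.

### 4.3 Guarantees

Two lemmas make the intuition precise. The first is a consequence of Verdú's mismatched estimation identity [21], and we include its short proof.

**Lemma 3.** *Let $P$ and $\nu$ be finitely supported distributions with $P\le K\nu$ pointwise. For $A\sim P$ and $Y_s=sA+\sqrt s\,G$,*
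$$\int_0^\lambda\mathbb E\,\|M_P(s,Y_s)-M_\nu(s,Y_s)\|^2\,ds\le2\ln K .$$

**Lemma 4.** *In Step 4, $\int\phi_\tau^2/\phi\le e^{4s/n^2}\le\sqrt T$ for every $\tau\in\mathcal C$.*

For a finite class, the algorithm needs no distribution on the features.

**Theorem 4.** *In each round, let the environment choose $x_t$ and a Lipschitz reward $r_t$, knowing the past but not the learner's draws in that round. For every fixed $\tau\in\mathcal C$, Algorithm 1 satisfies*
$$\frac1T\,\mathbb E\sum_{t=1}^T\big[r_t(x_t,\tau(x_t))-r_t(x_t,g_t(x_t))\big]\le\frac{8h}{\sqrt{H\log_2T}}+\frac{26(m\ln N)^{1/4}}{T^{1/8}} .$$
*If the rewards are smooth, the plain variant satisfies this bound with first term $4h/H$.*

A covering argument extends this to real coefficients. It is the only place where the learner uses its knowledge of $\mathcal D$.

**Theorem 5.** *For either reward class, and all $m,p$, $1\le h\le H$ and $T\ge2$, some online learner has*
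$$R_T\le\frac{12h}{\sqrt{H\Lambda}}+O\!\left(\frac{\sqrt d\,(\ln T)^{1/4}}{T^{1/8}}\right).$$

As $H\to\infty$ only the second term remains. Thus the exponential cost in Theorem 2 is caused by the limit on program size.

## 5 Related Work

**Programming by rewards.** The problem is from [16], as is the idea of perturbing decisions instead of parameters. Karthikeyan et al. [12] train hard trees from bandit feedback and evaluate their method empirically. The closest lower bound that we know is due to Saha et al. [20]. For one decision and a linear model with $d$ parameters, they show average regret $\Omega(\min\{\sqrt{d/T},T^{-1/4}\})$ and match it up to logarithms. That bound decays polynomially in $T$ and does not involve program size.

**Bandit convex optimization.** For constant programs, Rajaraman and Han [19] prove cumulative regret $\Omega(m^{4/3}\sqrt T)$ for large $T$, and Bakhtiari et al. [1] prove $\tilde O(m^{3/2}\sqrt T)$. Theorem 2 shows that one conditional destroys every polynomial guarantee of this kind. Our estimator combines the one-point gradient of Flaxman et al. [9], exponential weights [10], and a density ratio in the style of the kernel method of Bubeck, Lee and Eldan [4]. The new ingredient is a kernel whose decisions can be computed by a tree of bounded height.

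**Proper learning.** Koch, Strassle and Tan [13] show that properly learning decision trees with queries is NP-hard. Our lower bounds are unconditional and count queries. For linear rewards, a learner can follow one of $N$ experts per round and still have cumulative regret $O(\sqrt{mT\log N})$ [3]. With finitely many actions, proper learners can suffer cumulative regret $\Omega(\sqrt T)$ even when some policy has zero loss [22]. Choosing the leaves resembles the sum-of-minimum problem of Ding et al. [5], who give approximation guarantees for smooth, strongly convex summands.

**Techniques.** A ball with a hidden spike is the classical hard instance for estimating the diameter of a convex body from an oracle [2, 14]. Lemma 1 adapts that argument. Replacing a mean by an average of a few samples is Maurey's method [18]. Decomposing a measure through a Gaussian channel with a random noise level appears in work of Eldan [7] and of El Alaoui and Montanari [6]. It is related to stochastic localization [8] and to Montanari's pinning lemma [15]. We know of no earlier result that trades tree height against reward queries as Theorem 1 does.

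## 6 Conclusion and Future Work

The guarantee for linear decision functions does not extend to trees of fixed height. In the high-dimensional range of Theorem 1, the optimal rate for concave Lipschitz rewards is $h/\sqrt{H\log T}$. Doubling the permitted height changes this rate by the same factor as squaring the number of queries.

Three questions remain. First, the lower bounds need $m$ to grow at least like $\log T$, and we have not determined the rate for a fixed number of decisions. Second, Algorithm 1 enumerates the class of trees, and we do not know when its rate can be achieved efficiently. Third, a sequence of conditionals can be exponentially shorter than its tree. Theorem 2 bounds the number of conditionals from below, but leaves open whether polynomially many queries can yield a near-optimal IMP program of polynomial length.

## A Proofs

### A.1 Proof of Lemma 1

On $[0,\infty)$, the function $\psi$ is convex, nondecreasing and 2-Lipschitz, with $\psi(0)=0$. Hence $r_S(x,\cdot)$ is concave and 1-Lipschitz, and it vanishes at $0$. If $\kappa=1$, then $\psi(y)=y^2$ for $y\le1$ and $\psi(y)=2y-1$ for $y\ge1$, so
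$$\psi(\operatorname{dist}(a,K_S))=\min_{a'}\big\{2\operatorname{dist}(a',K_S)+\|a-a'\|^2\big\}.$$
This is a Moreau envelope of a convex function, so its gradient is 2-Lipschitz. Thus $r_S$ is smooth.

We record three bounds. Let $\zeta=\langle z(x),a/\|a\|\rangle_+$, with $\zeta=0$ when $a=0$. Then
$$r_S(x,a)\le1,\qquad r_\emptyset(x,a)\le0\ \text{ if }\|a\|\ge3,\qquad r_\emptyset(x,a)\le\frac{\rho\zeta}3+\frac{\kappa\zeta^2}{12}.\tag{2}$$
For the first, use $\|a\|\le1+\operatorname{dist}(a,K_S)$ and take $\theta=1$ in (1). For the second, take $\theta=2$ to get $3r_\emptyset\le2\rho+1-\|a\|$. For the third, use $\langle z(x),a\rangle\le\zeta\,(\rho+\operatorname{dist}(a,K_\emptyset))$ and take $\theta=\zeta$.

Call $a$ *exposed* if $a\ne0$ and $\langle a/\|a\|,v\rangle\ge\rho$ for some $v\in S$. If $a\neq0$ is not exposed, then $K_S$ lies in the halfspace $\{a':\langle a/\|a\|,a'\rangle\le\rho\}$. Therefore
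$$\operatorname{dist}(a,K_S)\ge(\|a\|-\rho)_+=\operatorname{dist}(a,K_\emptyset)\ge\operatorname{dist}(a,K_S).$$
The nonzero unexposed points form an open set, and both distances vanish near $0$. So $r_S(x,\cdot)$ and $r_\emptyset(x,\cdot)$ agree in a neighborhood of every unexposed point, and a query there has the same answer for both.

Fix the learner's random choices and the test input $x$. The $T$ decisions queried against $r_\emptyset$ and the decision $g_\emptyset(x)$ do not depend on $S$. With probability at least $1-(T+1)\pi$, none of them is exposed. In that event the two runs coincide, by induction on the queries, and $r_S(x,g_S(x))=r_\emptyset(x,g_\emptyset(x))$. Otherwise $r_S(x,g_S(x))\le1$. Taking expectations proves the lemma. ∎

### A.2 Proof of Lemma 2

Write the pieces as $c_\ell+W_\ell x$. Put $\beta=1+6/\gamma$ and $z=\xi/\sqrt k$. Call a scale $j$ *exceptional* for $(\xi,\ell)$ if
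$$\beta^{-j}\|W_\ell z\|>\gamma\quad\text{and}\quad\|c_\ell+\beta^{-j}W_\ell z\|<3 .$$
Two exceptional scales $j<j'$ would give
$$6>(\beta^{-j}-\beta^{-j'})\|W_\ell z\|\ge(\beta-1)\beta^{-j'}\|W_\ell z\|>6 .$$
So each pair $(\xi,\ell)$ has at most one. The probability that $J$ is exceptional for some piece is therefore at most $\gamma$. By (2), this event contributes at most $\gamma$ to the expectation.

Outside this event, let $\ell$ be a piece that agrees with $g$ at $x$. Either $\|g(x)\|\ge3$ and the reward is nonpositive, or $\|g(x)-c_\ell\|\le\gamma$. By (2) and the Lipschitz property, in both cases
$$r_\emptyset(x,g(x))_+\le\frac{\rho\zeta_*}3+\frac{\kappa\zeta_*^2}{12}+\gamma,\qquad\zeta_*=\max_\ell\big\langle z,c_\ell/\|c_\ell\|\big\rangle_+,$$
where pieces with $c_\ell=0$ contribute $0$ to the maximum.

Hoeffding's inequality and a union bound give $\Pr[\zeta_*^2>y]\le\min\{1,2^He^{-ky/2}\}$. Integrating over $y$,
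$$\mathbb E\zeta_*^2\le\frac{2(H\ln2+1)}k\le\frac{4H}k .$$
Hence $\mathbb E\zeta_*\le2\sqrt{H/k}$, and the lemma follows. ∎

### A.3 Proof of Theorem 2

Set
$$B=\Big\lceil\frac{2048H\Lambda}{h^2}\Big\rceil,\qquad k=hB,\qquad\alpha=\sqrt{\frac hk}=\frac1{\sqrt B},\qquad\rho=\frac18\sqrt{\frac hH},\qquad\gamma=\frac\alpha{100}.$$
Since $H\ge h$ and $\Lambda\ge h\ln2$, the number being rounded is at least one. Thus $B\le4096H\Lambda/h^2$, which gives $k\le\min\{m,p\}$ and $\alpha\ge h/(64\sqrt{H\Lambda})$. Let $\mathcal D=\mathcal D_\gamma$.

**The competing program.** Split $[k]$ into blocks $I_1,\dots,I_h$ of size $B$, and draw $w\in\{\pm1\}^k$ uniformly. For $\sigma\in\{\pm1\}^h$, let $v_\sigma$ be the unit vector whose coordinate $i\in I_j$ is $\sigma_jw_i/\sqrt k$. Let $S$ be the set of these vectors.

The program $f_w$ treats the blocks in turn. If $\sum_{i\in I_j}w_ix_i>0$, it sets output $i$ to $w_i/\sqrt k$ for each $i\in I_j$. Otherwise it sets these outputs to $-w_i/\sqrt k$. All other outputs are zero.

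This program is a tree in $\mathcal T_h$. Its outputs lie in $S$, so it pays no penalty under $r_S$. A sum $X$ of $B$ independent uniform signs satisfies $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{B/3}$, by Hölder's inequality. Therefore
$$V(f_w)=\frac1{3k}\sum_{j=1}^h\mathbb E\Big|\sum_{i\in I_j}w_i\xi_i\Big|\ge\frac{\alpha}{3\sqrt3}.$$

**The spikes stay hidden.** Note that $hk\ge2048H\Lambda$, so $\rho^2k/2\ge16\ln T$. By Hoeffding's inequality and a union bound over $\sigma$, Lemma 1 applies with
$$\pi=2^he^{-\rho^2k/2}\le T^{-15}.$$
Since $H\le T$ and $\Lambda\le2T\le T^2$, we have $\alpha\ge1/(64T^2)$. Hence
$$(T+1)\pi\le2T^{-14}\le2^{-11}T^{-2}\le\alpha/32 .$$

**The learner's value.** The three terms in Lemma 2 are $\alpha/12$, at most $\alpha/100$, and $\alpha/50$. For the middle term, if $\kappa=1$ then $hk\ge2048H^2$, so $H/(3k)=\alpha H/(3\sqrt{hk})\le\alpha/100$. By Lemmas 1 and 2, the error averaged over $w$ is at least
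$$\alpha\Big(\frac1{3\sqrt3}-\frac1{12}-\frac1{100}-\frac1{50}-\frac1{32}\Big)\ge\frac\alpha{24}\ge\frac h{1536\sqrt{H\Lambda}}.$$
Some $w$ attains at least this average. ∎

### A.4 Proof of Theorem 3

We use Bonami's inequality [17, Theorem 9.21]: a polynomial $F$ of degree at most two in independent uniform signs satisfies $\|F\|_q\le(q-1)\|F\|_2$ for all real $q\ge2$. Here $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

Index the decisions by pairs $i<j$. Put $\xi_i=\operatorname{sign}x_i$ and $z(x)=(\xi_i\xi_j)_{i<j}/\sqrt m$. Draw $w\in\{\pm1\}^p$ uniformly, and let $S=\{v\}$ with $v=(w_iw_j)_{i<j}/\sqrt m$. Use (1) with $\kappa=0$ and $\rho=33\ln T/\sqrt m$. The hypotheses and $\sqrt m\ge p/2$ give $\rho\le1$.

**The competing program.** Let $f_w$ return $v$ if $\langle w,x\rangle>1$, and $0$ otherwise. Put $U=\langle w,\xi\rangle^2-p$. Then $\langle z(x),v\rangle=U/(2m)$, $\mathbb EU=0$ and $\|U\|_2=2\sqrt m$. The inequalities of Hölder and Bonami give $\|U\|_1\ge\|U\|_2^3/\|U\|_4^2\ge2\sqrt m/9$. By the symmetry $\xi\mapsto-\xi$,
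$$V(f_w)=\frac1{6m}\cdot\frac{\mathbb EU_+}2=\frac{\|U\|_1}{24m}\ge\frac1{108\sqrt m}.$$

**The spike stays hidden.** For a unit vector $e$, the quantity $\langle e,v\rangle$ is a quadratic polynomial in $w$ with $L_2$ norm $1/\sqrt m$. Markov's inequality at order $q=12\ln T$ shows that we may take $\pi=(12/33)^q\le T^{-12}$. Since $T\ge p\ge\sqrt m$,
$$(T+1)\pi\le T^{-10}\le\frac1{432\sqrt m}.$$

**The learner's value.** The range of piece $\ell$ lies in a linear subspace of dimension at most $p+1$. Let $\Pi_\ell$ be the orthogonal projection onto it, and let $(e_i)$ be an orthonormal basis of it. By (2),
$$r_\emptyset(x,g(x))_+\le\frac\rho3\max_\ell\|\Pi_\ell z\| .$$
The triangle inequality in $L_H$ and Bonami's inequality give
$$\big(\mathbb E\|\Pi_\ell z\|^{2H}\big)^{1/H}\le\sum_i\|\langle e_i,z\rangle\|_{2H}^2\le\frac{4H^2(p+1)}m\le\frac{24H^2}p .$$
Consequently,
$$\mathbb E\max_\ell\|\Pi_\ell z\|\le\Big(\sum_\ell\mathbb E\|\Pi_\ell z\|^{2H}\Big)^{1/(2H)}\le\frac{\sqrt{48}\,H}{\sqrt p}\le\frac{7H}{\sqrt p}.$$
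Thus $\mathbb E\,r_\emptyset(x,g(x))_+\le77H\ln T/\sqrt{pm}\le1/(432\sqrt m)$.

By Lemma 1, the error averaged over $w$ is at least $\big(\frac1{108}-\frac2{432}\big)/\sqrt m\ge1/(216p)$. ∎

### A.5 Proof of Lemma 3

Only the joint law of $(A,Y_s)$ at each $s$ matters. We may therefore take $Y_s=sA+W_s$, where $W$ is a standard Brownian motion independent of $A$.

Let $P'\in\{P,\nu\}$ and $F=\ln Z_{P'}$. The first and second derivatives of $F$ are bounded, because $P'$ has finite support. Each term of $Z_{P'}$ is annihilated by $\partial_s+\frac12\Delta$, so
$$\big(\partial_s+\tfrac12\Delta\big)F=-\tfrac12\|M_{P'}\|^2 .$$
Itô's formula and $\mathbb E[A\mid Y_s]=M_P(s,Y_s)$ give
$$\mathbb E\ln Z_{P'}(\lambda,Y_\lambda)=\int_0^\lambda\mathbb E\Big[\langle M_P,M_{P'}\rangle-\tfrac12\|M_{P'}\|^2\Big]\,ds,$$
where the integrand is evaluated at $(s,Y_s)$. Subtracting the case $P'=\nu$ from the case $P'=P$,
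$$\frac12\int_0^\lambda\mathbb E\|M_P-M_\nu\|^2\,ds=\mathbb E\ln\frac{Z_P(\lambda,Y_\lambda)}{Z_\nu(\lambda,Y_\lambda)}\le\ln K .$$
The last step holds because $Z_P\le KZ_\nu$ pointwise. ∎

### A.6 Proof of Lemma 4

Let $\Theta_\tau(x)$ be the matrix at the leaf of $\tau$ reached by $x$. Put $A=\frac1n\sum_i\Theta_{\tau_i}(x)$, and let $A'$ be the same average with $\tau_1$ replaced by $\tau$. Then $\|A-A'\|\le2/n$.

Let $\varphi_A$ be the density of $\mathcal N(sA,sI)$. Taking expectations over $\tau_1,\dots,\tau_n$, we have $\phi=\mathbb E\varphi_A$ and $\phi_\tau=\mathbb E\varphi_{A'}$. By Cauchy–Schwarz, $\phi_\tau^2/\phi\le\mathbb E[\varphi_{A'}^2/\varphi_A]$ pointwise. Integrating,
$$\int\frac{\phi_\tau^2}\phi\le\mathbb E\,e^{s\|A-A'\|^2}\le e^{4s/n^2}\le e^{4\lambda/n^2}=\sqrt T .\qquad∎$$

### A.7 Proof of Theorem 4

If $\delta>1/2$, the zero program loses at most $\sqrt2<26\delta$ per round. So assume $\delta\le1/2$.

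**One round.** Condition on the past and on $(x_t,r_t)$. Write $x=x_t$ and $r=r_t(x_t,\cdot)$. Define
$$r^\circ(a)=\mathbb E\,r(a+\delta u),\qquad\bar r(a)=\mathbb E\,r(a+\delta u'),$$
where $u'$ is uniform in the unit ball. The function $\bar r$ is concave, 1-Lipschitz and differentiable. By [9, Lemma 2.1], $\nabla\bar r(a)=\frac m\delta\mathbb E[r(a+\delta u)u]$.

We have $\bar r\ge r-\delta$. Coupling $u=u'/\|u'\|$ shows that $r^\circ\ge\bar r-\delta$. By concavity, the affine function
$$L_b(a):=r^\circ(b)+\langle\nabla\bar r(b),a-b\rangle$$
therefore satisfies $L_b(a)\ge r(a)-2\delta$ for all $a$ and $b$.

The decision played is $b+\delta u$, and $u$ is independent of $(s,Y)$. So the learner's expected reward is $\mathbb E\,r^\circ(b)$, and
$$\mathbb E[\hat r(\tau)\mid s,Y]=\frac{\phi_\tau(Y)}{\phi(Y)}\,L_b(\tau(x)).$$
Given $s$, the ratio is nonnegative and has mean one. Hence
$$\mathbb E\,\hat r(\tau)\ge r(\tau(x))-2\delta.\tag{3}$$

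Next, let $P$ be the law of $A=\frac1n\sum_i\Theta_{\tau_i}(x)$. The numbers $\mu(\tau)\phi_\tau(Y)/\phi(Y)$ form the posterior distribution of $\tau_1$ given $(s,Y)$. By exchangeability,
$$\mathbb E[\Theta_{\tau_1}(x)\mid s,Y]=\mathbb E[A\mid s,Y]=M_P(s,Y).$$
Since $L_b$ is affine,
$$\sum_\tau\mu(\tau)\,\mathbb E[\hat r(\tau)\mid s,Y]=L_b\big(M_P(s,Y)\tilde x\big)\le r^\circ(b)+\sqrt2\,\|M_P(s,Y)-M_\nu(s,Y)\| .$$
Whatever the sampled trees are, a uniform leaf of the stack is the one reached by $x$ with probability $2^{-nh}$. Thus $P\le2^{nh}\nu$. Since $s$ is uniform on $(0,\lambda)$, Lemma 3 gives $\mathbb E\|M_P-M_\nu\|^2\le2nh\ln2/\lambda$. Using $n\ge H/(2h)$, we obtain
$$\sum_\tau\mu(\tau)\,\mathbb E\,\hat r(\tau)-\mathbb E\,r(g_t(x))\le2\sqrt{\frac{8h}{n\log_2T}}\le\frac{8h}{\sqrt{H\log_2T}}.\tag{4}$$

Finally, $M_\nu(s,Y)$ is a convex combination of matrices of norm at most one, so $\|b\|\le\sqrt2$. Hence $|r(b+\delta u)|\le3$, and $y$ has second moment at most $10$ given the learner's draws. Moreover,
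$$\mathbb E_u\Big(1+\frac m\delta\langle u,\tau(x)-b\rangle\Big)^2=1+\frac{m\|\tau(x)-b\|^2}{\delta^2}\le\frac{9m}{\delta^2}.$$
Together with Lemma 4, this gives
$$\mathbb E\,\hat r(\tau)^2\le\Gamma\quad\text{for every }\tau\in\mathcal C.\tag{5}$$

**Summing over rounds.** We use $e^y\le1+y+y^2$ for $y\le1$. Telescoping the logarithms of the normalizing constants in Step 5 gives, for every $\tau$,
$$\eta\sum_tc_t(\tau)-\ln N\le\sum_t\ln\langle\mu_t,e^{\eta c_t}\rangle\le\eta\sum_t\langle\mu_t,c_t\rangle+\eta^2\sum_t\langle\mu_t,c_t^2\rangle .$$
Clipping satisfies $c_t^2\le\hat r_t^2$ and $|c_t-\hat r_t|=(|\hat r_t|-1/\eta)_+\le\eta\hat r_t^2/4$. By (5),
$$\frac1T\,\mathbb E\sum_t\big[\hat r_t(\tau)-\langle\mu_t,\hat r_t\rangle\big]\le\frac{\ln N}{\eta T}+\frac{3\eta\Gamma}2=\sqrt{\frac{6\Gamma\ln N}T}=\sqrt{540}\,\delta\le24\delta .$$
Combining this with (3) and (4) proves the first claim.

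**The plain variant.** Now $b=\frac1n\sum_i\tau_i(x)$ and $\mathbb E[\hat r(\tau)\mid b]=L_b(\tau(x))$. So (3) and (5) still hold. If $r$ is smooth, then $\nabla\bar r$ is 1-Lipschitz. The left side of (4) becomes
$$\mathbb E\langle\nabla\bar r(b),\mathbb Eb-b\rangle=\mathbb E\langle\nabla\bar r(b)-\nabla\bar r(\mathbb Eb),\mathbb Eb-b\rangle\le\mathbb E\|b-\mathbb Eb\|^2\le\frac2n\le\frac{4h}H .$$
The summation over rounds is unchanged. ∎

### A.8 Proof of Theorem 5

We use Haussler's bound [11]. Under any distribution, a class of sets with VC dimension $v$ has a subclass of size at most $e(v+1)(2e/\omega)^v$ that approximates every member up to a symmetric difference of probability at most $\omega$.

Apply this to affine tests, for which $v=p+1$, with the distribution $\mathcal D$ and $\omega=2^{-h}/T$. Also choose a $1/T$-net inside the unit ball of leaf matrices, of size at most $(3T)^{m(p+1)}$. Let $\mathcal C$ consist of the complete trees of height $h$ built from these tests and leaves. Then $\ln N=O(d(h+\ln T))$. Since $mh\le d$, we get $m\ln N=O(d^2\ln T)$.

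Round each test and each leaf of a tree in $\mathcal T_h$ to these nets. The leaf reached changes with probability at most $1/T$, and in that case the decision moves by at most $2\sqrt2$. Otherwise it moves by at most $\sqrt2/T$. The value therefore changes by at most $5/T$.

Apply Theorem 4 to $\mathcal C$. Because $x_t$ is independent of $g_t$, the expected reward in round $t$ is $\mathbb E\,V(g_t)$. This proves the claim for Lipschitz rewards. For smooth rewards, use whichever variant has the better bound, and note that
$$\min\Big\{\frac{8h}{\sqrt{H\ln T}},\frac{4h}H\Big\}\le\frac{12h}{\sqrt{H(H+\ln T)}}.\qquad∎$$

### A.9 Proof of Theorem 1

The hypotheses give $H\le hm\le d\le T$ and $2^h\le T$. So Theorem 2 applies and gives the lower bound.

The hypotheses also give $h/\sqrt{H\Lambda}\ge m^{-1/2}\ge d^{-1/2}$. Since $d\le T^{1/9}$,
$$\frac{\sqrt d\,(\ln T)^{1/4}}{T^{1/8}}\le\frac1{\sqrt d}\cdot\frac{(\ln T)^{1/4}}{T^{1/72}}=O\Big(\frac h{\sqrt{H\Lambda}}\Big).$$
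So Theorem 5 gives the matching upper bound. As the minimax error is at most the minimax regret, both have the stated order. ∎

### A.10 Proof of Corollary 1

Put $X=h^2/(H\epsilon^2)$. The first term of Theorem 5 is at most $\epsilon/2$ once $\ln T\ge576X$. The second is $O(\sqrt d\,T^{-1/9})$, which is at most $\epsilon/2$ once $T$ exceeds a fixed power of $d/\epsilon$. This proves the upper bound on $Q$. Under the additional hypotheses, $1/\epsilon\le\sqrt d$ and $\ln d=O(X)$, so $\ln Q=O(X)$.

For the lower bound, take $C\ge1537^2$ and $T=\lfloor\exp(X/1537^2)\rfloor$. Then $T\ge d\ge2^h$, and $H=h^2/(X\epsilon^2)\le hm\le T$. Also,
$$4096\,(H/h)\ln T\le h/\epsilon^2\le\min\{m,p\}.$$
By Theorem 2, every learner with at most $T$ queries has error at least $\frac{1537}{1536}\epsilon$ on some instance. Hence $Q\ge T+1\ge\exp(X/1537^2)$. ∎
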